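# The Limits of Color Symmetry Breaking in ILP Models for the Vertex Coloring Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LP relaxation of the assignment model for vertex coloring has value 2. Jabrayilov and Mutzel obtained a larger value on every connected non-bipartite graph from a model in which a chosen vertex takes the largest color. We ask how far any such convention can raise the bound. We allow every rule that numbers the classes of each vertex partition, proper or not, by $1,2,\dots$, and we add the complete convex hull of the numbered partitions to the model. With the usual edge constraints, the best rule gives a bound between $\omega$ and $\omega+2$ on every graph, where $\omega$ is the clique number. The same upper limit holds for the strengthened partial-ordering models. With constraints for cliques of up to $k$ vertices, the answer is governed by Ramsey numbers: for fixed $k\ge3$, the largest bound over all rules and all graphs with clique number at most $\omega$ is $\omega^{k-1+o(1)}$. With all stable set constraints, the largest bound over all rules and all graphs with fractional chromatic number at most $f$ is $\Theta(f\log f)$. The rules attaining these bounds depend on the graph.

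## 1 Introduction

The vertex coloring problem asks for a partition of the vertices of a graph $G$ into as few independent sets as possible. Two compact ILP formulations are the *assignment* model [16, 17] and the *partial-ordering* model [8, 9]. Both give each class an explicit color, so one partition corresponds to many solutions. Averaging over these solutions is what makes the LP relaxation of the assignment model so weak [10].

The standard remedy is to fix a convention for numbering the classes. Méndez-Díaz and Zabala [16, 17] put the unused colors last and sort the other classes by size or by smallest vertex. Kaibel and Pfetsch [10] describe the convex hull for the latter convention, the *partitioning orbitope*. Jabrayilov and Mutzel [9] give a chosen vertex $q$ the largest color and tighten the edge constraints accordingly. They prove that their models POP1 and POP2 have LP value at least $2+1/|V|$ on every connected non-bipartite graph. Faber, Jabrayilov and Mutzel [6] combine the partial-ordering model with sorting by smallest vertex, and Ramani et al. [18] compare several conventions experimentally.

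So a convention can improve the LP bound, and it is natural to ask whether a better convention improves it much further. For makespan scheduling, symmetry breaking is known to strengthen lift-and-project relaxations substantially [19]. For coloring, the work above studies particular conventions. To our knowledge, the best bound over all conventions has not been considered.

*Our contribution.* A *labeling rule* numbers the classes of every vertex partition, proper or not, by $1,2,\dots$. It may depend on the graph and need not be efficiently computable. We add to the model all inequalities that are valid for the numbered partitions.

- With edge constraints, no rule raises the LP bound above $\omega(G)+2$, on any graph. This covers the assignment model and the models of [9], also after precoloring a clique. Precoloring a maximum clique is therefore within 2 of the best possible symmetry breaking.
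- With constraints for cliques of at most $k$ vertices, the largest bound on graphs with clique number at most $\omega$ lies between two Ramsey-type quantities. It is $\Theta(\omega^2/\log\omega)$ for $k=3$ and $\omega^{k-1+o(1)}$ for every fixed $k\ge 3$. Without symmetry breaking, the same constraints give at most $k$.
- With all clique constraints, the largest bound lies between $2^{\Omega(\omega/\log\omega)}$ and $2^{O(\omega)}$.
- A rule can beat the fractional chromatic number $\chi_f$, which is the bound of the set covering model [15]. With all stable set constraints, the largest possible factor is $\Theta(\log\chi_f)$.

The lower bounds show how far the upper limits can be approached. They are not algorithms, since we do not give small descriptions of the convex hulls involved.

*Outline.* Section 2 fixes the notation. Section 3 describes the models and defines labeling rules. Section 4 proves the bounds.

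## 2 Notations

We write $[k]=\{1,\dots,k\}$ and $a(S)=\sum_{v\in S}a_v$. The input graph $G=(V,E)$ is simple and has at least one edge, and $N(v)$ is the neighborhood of $v$. The symbols $\alpha$, $\omega$, $\chi$ and $\chi_f$ denote the independence number, the clique number, the chromatic number and the fractional chromatic number. The *join* of disjoint graphs is their union together with all edges between different graphs.

The number of available colors is $H\ge\chi(G)$, and all results hold for every such $H$. A *partition* is a partition of $V$ into at most $H$ nonempty classes. It is *proper* if all classes are independent.

The Ramsey number $R(k,t)$ is the least $n$ such that every graph on $n$ vertices has an independent set of size $k$ or a clique of size $t$. We use the following published results.

- **(R1)** $R(k,t)\le\binom{k+t-2}{k-1}$ [5].
- **(R2)** For fixed $k\ge3$, we have $R(k,t)=O(t^{k-1}/(\log t)^{k-2})$ [1] and $R(k,t)=\Omega(t^{k-1}/(\log t)^{2k-4})$ [3].
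- **(R3)** $R(3,t)=\Omega(t^2/\log t)$ [11].
- **(K)** The Kneser graph $KG(3m,m)$ has chromatic number $m+2$ [14]. Its vertices are the $m$-subsets of $[3m]$, and two of them are adjacent if they are disjoint.

## 3 Coloring models with symmetry breaking

### 3.1 Assignment-based ILP model

The binary variable $x_{v,i}$ states that $v$ has color $i$, and the binary variable $w_i$ states that color $i$ is used. The model ASS minimizes $\sum_{i=1}^H w_i$ subject to

$$
\begin{aligned}
&\textstyle\sum_{i=1}^H x_{v,i}=1 &&\text{for all } v\in V, &&(1)\\
&x_{u,i}+x_{v,i}\le w_i &&\text{for all } uv\in E,\ i\in[H], &&(2)\\
&\textstyle w_i\le\sum_{v\in V}x_{v,i} &&\text{for all } i\in[H], &&(3)\\
&w_i\le w_{i-1} &&\text{for } i=2,\dots,H. &&(4)
\end{aligned}
$$

### 3.2 Partial-ordering based ILP models

The binary variable $g_{i,v}$ states that the color of $v$ exceeds $i$. In terms of the assignment variables,

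$$g_{i,v}=\textstyle\sum_{j>i}x_{v,j}.\tag{5}$$

For a chosen vertex $q$, the model POP2 of [9] minimizes $1+\sum_{i=1}^H g_{i,q}$ subject to

$$
\begin{aligned}
&g_{1,v}\ge\dots\ge g_{H,v}=0 &&\text{for all } v\in V, &&(6)\\
&g_{1,u}+g_{1,v}\ge2-g_{1,q} &&\text{for all } uv\in E, &&(7)\\
&(g_{i-1,u}-g_{i,u})+(g_{i-1,v}-g_{i,v})\le g_{i-1,q} &&\text{for all } uv\in E,\ i=2,\dots,H, &&(8)\\
&g_{i,v}\le g_{i,q} &&\text{for all } v\in V,\ i\in[H], &&(9)\\
&g_{i,v}\le g_{i+1,q} &&\text{for all } v\in N(q),\ i\in[H-1]. &&(10)
\end{aligned}
$$

The models POP and POP1 are relaxations of POP2, and the hybrid models have the same LP relaxations as the pure ones up to the substitution (5) [9]. For upper limits it therefore suffices to consider POP2.

### 3.3 Labeling rules

A *labeling rule* $\rho$ numbers the classes of each partition $P$ as $S_1(P),\dots,S_t(P)$, where $t$ is the number of classes of $P$. This gives a 0/1 vector $(x^P,w^P)$, with $x^P_{v,i}=1$ iff $i\le t$ and $v\in S_i(P)$, and with $w^P_i=1$ iff $i\le t$. Let

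$$O(\rho)=\operatorname{conv}\{(x^P,w^P): P\text{ is a partition}\}.$$

A system of linear constraints, possibly with auxiliary variables, is *symmetry-breaking* if there is a rule $\rho$ such that all vectors $(x^P,w^P)$ are feasible for it. Every point of $O(\rho)$ is then feasible for the system, so $O(\rho)$ is the strongest symmetry breaking available for $\rho$. For the partial-ordering models, we require that $\rho$ gives the class of $q$ the largest number.

Constraints (1), (3) and (4) hold for every rule. The *first-vertex rule* sorts the classes by their smallest vertex in a fixed order of $V$. It yields the partitioning orbitope [10] and satisfies the symmetry-breaking constraints of [6]. Sorting by class size gives another rule.

It matters that improper partitions are numbered as well. If we only had to keep one numbering of each proper partition, then $\sum_i w_i\ge\chi(G)$ would count as symmetry breaking. Our definition thus separates the convention from the coloring constraints. It does not cover the representatives model [4], or arbitrary cuts that are derived from a convention and the edges together. The mixed constraints used in [9] are treated in Lemma 1 and Remark 5.

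We also allow stronger coloring constraints than (2). A *stable set constraint* is given by a vector $a\in\mathbb R^V_{\ge0}$ with $a(I)\le1$ for every independent set $I$. For a finite nonempty family $\mathcal A$ of such vectors, define

$$
\mathrm{LP}(\mathcal A,\rho):\quad \min\Big\{\sum_{i=1}^H w_i\ :\ (x,w)\in O(\rho),\ \ \sum_{v\in V}a_vx_{v,i}\le w_i\ \text{ for all } a\in\mathcal A,\ i\in[H]\Big\}.
$$

Let $\sigma(G,\mathcal A)$ be the largest value of this LP over all rules $\rho$. Proper partitions are feasible, so $\sigma(G,\mathcal A)\le\chi(G)$. We write

- $\sigma_k(G)$ for the family $\mathcal A_k$ of incidence vectors of cliques with at most $k$ vertices,
- $\sigma_{\rm clique}(G)$ for the family of all cliques, and
- $\sigma_{\rm stab}(G)$ for the family of vertices of the polytope $\{a\ge0: a(I)\le1\text{ for all independent } I\}$.

The last family contains the cliques and implies every stable set constraint.

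For comparison, suppose that we replace $O(\rho)$ by (1), (3), (4) and the bounds $0\le x,w\le 1$. With $\beta=\max_{a\in\mathcal A}a(V)$, the point $x_{v,i}=1/H$, $w_i=\beta/H$ is feasible. So the three families then give at most $k$, $\omega(G)$ and $\chi_f(G)$, respectively.

A feasible solution of $\mathrm{LP}(\mathcal A,\rho)$ is *$K$-uniform* if it is a convex combination of vectors of partitions with exactly $K$ classes. It has $w_i=1$ for $i\le K$ and $w_i=0$ for $i>K$, so its value is $K$.

**Lemma 1.** *Let $K\ge2$, and let $(x,w)$ be a $K$-uniform solution of $\mathrm{LP}(\mathcal A_2,\rho)$ with $x_{q,K}=1$. Then (5) defines a solution of the LP relaxation of POP2 with value $K$.*

*Proof.* We have $g_{i,q}=1$ for $i<K$, and $g_{i,v}=0$ for all $v$ and all $i\ge K$. This gives the value $K$ and constraint (9). Constraint (6) follows from $x\ge0$. Constraints (7) and (8) are exactly (2), because $g_{1,q}=1$ and $g_{i-1,q}=w_i$ for $i\ge2$.

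Constraint (10) is immediate unless $i=K-1$. In that case it reads $x_{v,K}\le0$ for $v\in N(q)$, which follows from (2) and $x_{q,K}=1$. ∎

## 4 Polyhedral Results

### 4.1 A feasible solution for every rule

By duality, a proof that $K$ colors do not suffice assigns one vertex weight function to each color. We will construct a partition whose classes are light for all these functions at once, so that the numbering of its classes does not matter.

We first recall a known splitting lemma. It is the additive case of consensus division (see [2, 7]), and its proof is the standard counting of basic solutions, as in [12].

**Lemma 2.** *Let $f_1,\dots,f_K\in\mathbb R^V_{\ge0}$ and $k\ge2$. Then $V$ is the disjoint union of possibly empty sets $A_1,\dots,A_k,D$ such that $|D|\le(k-1)K$ and $f_i(A_j)\le f_i(V)/k$ for all $i\in[K]$ and $j\in[k]$.*

*Proof.* Consider the system in nonnegative variables $y_{v,j}$, for $v\in V$ and $j\in[k]$:

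$$
\sum_{j=1}^k y_{v,j}=1\quad(v\in V),\qquad \sum_{v\in V}f_i(v)\,y_{v,j}=\frac{f_i(V)}k\quad(i\in[K],\ j\in[k-1]).
$$

These equations imply the second equation for $j=k$ as well. The system has the solution $y\equiv1/k$, so it has a basic solution $y$ with at most $|V|+(k-1)K$ positive entries.

Every vertex has at least one positive entry. Hence the set $D$ of vertices with two or more positive entries has size at most $(k-1)K$. Put $A_j=\{v:y_{v,j}=1\}$. The weight bounds follow from $f_i\ge0$. ∎

**Lemma 3.** *Let $K>k\ge2$ be integers such that*

1. *$a(V)\le k$ for all $a\in\mathcal A$, and*
2. *every set of at most $(k-1)K$ vertices induces a $(K-k)$-colorable graph.*

*Then for every rule $\rho$, the program $\mathrm{LP}(\mathcal A,\rho)$ has a $\min\{K,\chi(G)\}$-uniform solution. In particular, $\sigma(G,\mathcal A)\le K$.*

*Proof.* If $\chi(G)\le K$, take an optimal proper partition. So let $K<\chi(G)$. Then $K<H$ and $K<|V|$, and the set $\mathcal P_K$ of partitions with exactly $K$ classes is nonempty.

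Consider the matrix with rows $P\in\mathcal P_K$, columns $(a,i)\in\mathcal A\times[K]$ and entries $a(S_i(P))-1$. A convex combination of its rows with no positive entry gives a $K$-uniform solution. Suppose there is none. By the minimax theorem, there are multipliers $\lambda_{a,i}\ge0$ such that the corresponding combination of columns is positive in every row. With $f_i=\sum_a\lambda_{a,i}\,a$ and $b_i=\sum_a\lambda_{a,i}$, this means

$$\sum_{i=1}^K f_i(S_i(P))>\sum_{i=1}^K b_i\qquad\text{for all }P\in\mathcal P_K.\tag{11}$$

Call a set $S\subseteq V$ *light* if $f_i(S)\le b_i$ for all $i\in[K]$. Independent sets are light, and so are subsets of light sets.

Apply Lemma 2 to $f_1,\dots,f_K$. Assumption 1 gives $f_i(V)\le kb_i$, so $A_1,\dots,A_k$ are light. By assumption 2, the set $D$ splits into at most $K-k$ independent sets. Thus $V$ splits into at most $K$ nonempty light sets. Since $|V|>K$, we can refine them into a partition $P\in\mathcal P_K$ whose classes are all light.

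However $\rho$ numbers these classes, we have $f_i(S_i(P))\le b_i$ for every $i$. This contradicts (11). ∎

### 4.2 Dual bound with edge constraints

**Theorem 4.** *Every graph $G$ satisfies*

$$\omega(G)\le\sigma_2(G)\le\omega(G)+2.$$

*The LP relaxations of ASS and POP2, extended by any symmetry-breaking system in the sense of Section 3.3, also have value at most $\omega(G)+2$. For every $\omega\ge2$, there is a graph with clique number $\omega$ and $\sigma_2(G)>\omega$.*

*Proof.* Write $\omega=\omega(G)$.

*Upper bound.* We apply Lemma 3 with $k=2$ and $K=\omega+2$. We must color every set $D$ of at most $\omega+2$ vertices with $\omega$ colors.

- If $|D|\le\omega$, this is trivial.
- If $|D|=\omega+1$, then $D$ contains two non-adjacent vertices, and they can share a color.
- If $|D|=\omega+2$, then no vertex meets all non-edges of $D$, since the other vertices would form a clique of size $\omega+1$. So the non-edges of $D$ include two disjoint pairs or form a triangle. Either case saves two colors.

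Hence for every rule there is a $K'$-uniform solution, where $K'=\min\{\omega+2,\chi(G)\}\ge2$. It is feasible for the relaxation of ASS and for every symmetry-breaking system belonging to that rule. If the rule gives $q$ the largest number, then $x_{q,K'}=1$, and Lemma 1 transfers the solution to POP2.

*Lower bound.* Use the first-vertex rule for an order that starts with a maximum clique $q_1,\dots,q_\omega$. The class of $q_j$ always has a number at most $j$. If $x_{q_l,l}=1$ for all $l<j$, then (2) gives $x_{q_j,l}=0$ for these $l$, and so $x_{q_j,j}=1$. By induction, every feasible solution has $x_{q_j,j}=w_j=1$ for all $j\in[\omega]$.

*Strict inequality.* Let $G$ be the join of a clique $q_1,\dots,q_{\omega-2}$ and a 5-cycle that contains the edge $q_{\omega-1}q_\omega$. Use the same rule. A solution of value $\omega$ has $w_i=0$ for $i>\omega$. So every cycle vertex $v$ satisfies $x_{v,\omega-1}+x_{v,\omega}=1$.

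It follows that (2) is tight for both of these colors on every cycle edge. Starting from $x_{q_\omega,\omega}=1$, the values $x_{v,\omega}$ therefore alternate between 1 and 0 around an odd cycle, which is impossible. ∎

**Remark 5 (precoloring).** The implementation in [9] precolors a clique $Q=\{q_1,\dots,q_r\}$. The vertex $q_j$ gets color $j$ for $j<r$, and $q_r=q$ gets the largest color. In ASS one may give $q_r$ the color $r$ instead. Further symmetry-breaking constraints then only need to keep a numbering, consistent with the precoloring, of each partition that puts the vertices of $Q$ into distinct classes. The limit $\omega(G)+2$ still holds.

To see this, extend the numbering to the other partitions $P$. Let $m(P)<r$ be maximal such that $q_1,\dots,q_{m(P)}$ lie in distinct classes, and number these classes $1,\dots,m(P)$. Take the uniform solution from Theorem 4, and suppose that it uses one of these other partitions. Choose one with the smallest value $m=m(P)$. Then $x_{q_j,j}=1$ for all $j\le m$, while $x_{q_{m+1},j}>0$ for some $j\le m$. This contradicts (2). So the solution only uses partitions that respect the precoloring and the further constraints, and Lemma 1 applies as before.

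### 4.3 Rules that close the gap

With larger cliques, a rule can expose an improper class by giving it a color whose constraints have no slack.

We say that a clique $Q$ *catches* a set $S\subseteq V$ if $S$ contains distinct vertices $u,v$ such that $u\in Q$ and $Q\cup\{v\}$ is a clique. Here $v\in Q$ is allowed. A sequence of nonempty cliques $Q_1,\dots,Q_n$ is a *checking sequence* if it satisfies two conditions.

- **(C1)** Every edge is caught by some $Q_i$.
- **(C2)** Let $m\in[n]$, and let $P$ be a partition with no class caught by any of $Q_1,\dots,Q_{m-1}$. For every class $W$ of $P$ that meets $Q_m$, there are distinct classes $T_1,\dots,T_{m-1}$ of $P$, all different from $W$, such that $T_i$ meets $Q_i$.

**Lemma 6.** *Suppose that $G$ has a checking sequence whose cliques have at most $k-1$ vertices. Then there is a rule $\rho$ for which every feasible solution of $\mathrm{LP}(\mathcal A_k,\rho)$ is a convex combination of vectors of proper partitions. In particular, $\sigma_k(G)=\chi(G)$.*

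*Proof.* For a partition $P$, let $m(P)$ be the least $i$ such that $Q_i$ catches a class of $P$. If there is no such $i$, let $m(P)=n+1$. In that case $P$ is proper by (C1).

We define the rule. Let $m=\min\{m(P),n\}$. If $m(P)\le n$, let $W$ be a class caught by $Q_m$. Otherwise, let $W$ be any class that meets $Q_n$. Take $T_1,\dots,T_{m-1}$ from (C2). Give $T_i$ the number $i$ and $W$ the number $m$, and number the other classes arbitrarily. The rule has two properties:

- (a) $S_i(P)$ meets $Q_i$ for all $i\le\min\{m(P),n\}$.
- (b) If $m(P)=i\le n$, then $Q_i$ catches $S_i(P)$.

Write a feasible solution as $(x,w)=\sum_P\mu_P(x^P,w^P)$, where all $\mu_P$ in the sum are positive and add up to 1. Among these partitions, choose $P_0$ with the smallest value $i=m(P_0)$. Suppose that $i\le n$.

By (b), there is a clique $C=Q_i\cup\{v\}$ with $|S_i(P_0)\cap C|\ge2$. By (a) and the choice of $i$, every partition in the sum has $|S_i(P)\cap C|\ge1$. Therefore

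$$\sum_{u\in C}x_{u,i}\ \ge\ 1+\mu_{P_0}\ >\ w_i.$$

Since $|C|\le k$, this contradicts feasibility. So $i=n+1$, and all partitions in the sum are proper. ∎

We use two sources of checking sequences. Call $G$ an *$s$-layered graph* if $V$ is the disjoint union of cliques $Q_1,\dots,Q_n$ of size $s$, the *layers*, such that for $i<j$ every vertex of $Q_j$ is adjacent to all or to none of $Q_i$.

**Lemma 7.** *Let $G$ be an $s$-layered graph with $n$ layers and $\alpha(G)\le s$. Then $\sigma_{s+1}(G)=\chi(G)\ge n$.*

*Proof.* We have $\chi(G)\ge|V|/\alpha(G)\ge n$. By Lemma 6, it suffices to show that the layers form a checking sequence.

An edge with ends in $Q_i$ and $Q_j$, where $i\le j$, is caught by $Q_i$. This proves (C1).

Let $m$, $P$ and $W$ be as in (C2), and put $U=Q_1\cup\dots\cup Q_{m-1}$. Every edge with an end in $U$ is caught by one of $Q_1,\dots,Q_{m-1}$, so no class contains such an edge. Hence every class has at most $s$ vertices in $U$. Moreover, $W\cap U$ stays independent when we add one vertex of $W\cap Q_m$, so $|W\cap U|\le s-1$.

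Let $J\subseteq[m-1]$ be nonempty. At least $s|J|-(s-1)>s(|J|-1)$ vertices of $\bigcup_{i\in J}Q_i$ lie outside $W$. They therefore meet at least $|J|$ classes other than $W$. Hall's theorem gives $T_1,\dots,T_{m-1}$. ∎

**Lemma 8.** *If the edges of $G$ can be covered by $n$ cliques, each with at least $n$ vertices, then $\sigma_{\rm clique}(G)=\chi(G)$.*

*Proof.* The covering cliques $Q_1,\dots,Q_n$ satisfy (C1). In the situation of (C2), the vertices of each $Q_i$ with $i<m$ lie in distinct classes, so $Q_i$ meets at least $n$ classes. Choose $T_1,T_2,\dots$ in turn. At step $i$ we must avoid only the $i\le n-1$ classes $W,T_1,\dots,T_{i-1}$, so a choice exists. Now apply Lemma 6. ∎

### 4.4 Dual bound with clique constraints

**Theorem 9.** *Let $k\ge3$ and $\omega\ge k-1$.*

1. *Every graph with clique number at most $\omega$ satisfies $\sigma_k(G)\le k\,R(k,\omega+1)+k^2$. The same bound holds for $\sigma(G,\mathcal A)$ whenever $a(V)\le k$ for all $a\in\mathcal A$.*
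2. *Some graph with clique number at most $\omega$ satisfies*
$$\sigma_k(G)=\chi(G)\ge R\Big(k,\Big\lfloor\frac{\omega}{k-1}\Big\rfloor+1\Big)-1.$$

*Proof.* For part 1, let $R=R(k,\omega+1)$ and $K=k(R+k)$. Given at most $(k-1)K$ vertices, remove independent sets of size $k$ as long as possible. Fewer than $R$ vertices remain, and each of them gets its own color. The number of colors is at most

$$\frac{(k-1)K}{k}+R=K-(R+k)+R=K-k.$$

So Lemma 3 applies.

For part 2, let $s=k-1$ and $r=\lfloor\omega/s\rfloor$. Take a graph $G_0$ on $n=R(k,r+1)-1$ vertices with $\alpha(G_0)\le s$ and $\omega(G_0)\le r$. Replace each vertex by a clique of size $s$, and each edge by all edges between the two corresponding cliques. The resulting graph $G$ is $s$-layered with $n$ layers. It has $\alpha(G)\le s$ and $\omega(G)\le sr\le\omega$. Lemma 7 finishes the proof. ∎

For $k=3$, part 1 also covers all odd cycle constraints. Indeed, the constraint of a cycle with $2l+1$ vertices has $a(V)=(2l+1)/l\le3$.

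We next allow cliques of every size.

**Theorem 10.** *Every graph with clique number $\omega$ satisfies $\sigma_{\rm clique}(G)\le\omega4^\omega+\omega^2$. For every integer $s\ge20$, there is a graph with*

$$\omega(G)\le s(5+4\ln s)\qquad\text{and}\qquad\sigma_{\rm clique}(G)=\chi(G)\ge2^{\lfloor s/4\rfloor}.$$

*Proof.* The upper bound follows from Theorem 4 if $\omega=2$. Otherwise it follows from Theorem 9 with $k=\omega$ and (R1).

For the lower bound, take $n=2^{\lfloor s/4\rfloor}$ disjoint cliques $Q_1,\dots,Q_n$ of size $s$. For every $i<j$ and every $v\in Q_j$, toss an independent fair coin to decide whether $v$ is adjacent to all or to none of $Q_i$. The resulting graph is $s$-layered.

*Independent sets.* The vertices of an independent set lie in distinct layers, so each pair of them depends on its own coin. The probability that there is an independent set of size $s+1$ is at most

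$$(ns)^{s+1}\,2^{-s(s+1)/2}\le\big(s\,2^{-s/4}\big)^{s+1}<\tfrac12.$$

*Cliques.* For $c\in[s]$, put $r=\lceil4s/c\rceil+1$. Choose $r$ layers and $c$ vertices in each of them. These vertices form a clique with probability $2^{-cr(r-1)/2}\le2^{-2sr}$. There are at most $n^r2^{sr}$ choices. So some choice gives a clique with probability at most $2^{-3sr/4}\le2^{-3s/4}$. The sum over all $c\in[s]$ is less than $\frac12$.

Hence there is an outcome $G$ in which none of these events occurs. It has $\alpha(G)\le s$, and every clique $C$ satisfies

$$|C|=\sum_{c=1}^s\big|\{i:|C\cap Q_i|\ge c\}\big|\le\sum_{c=1}^s\Big\lceil\frac{4s}c\Big\rceil\le s(5+4\ln s).$$

Lemma 7 gives $\sigma_{\rm clique}(G)=\chi(G)\ge n$. ∎

### 4.5 Dual bound with all stable set constraints

**Theorem 11.** *Every graph satisfies*

$$\sigma_{\rm stab}(G)\le4k(1+\ln k),\qquad\text{where } k=\lceil\chi_f(G)\rceil.$$

*For every integer $p\ge12$, there is a graph with $\chi_f(G)=3\cdot2^p$ and*

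$$\sigma_{\rm stab}(G)=\sigma_{\rm clique}(G)=\chi(G)\ge\tfrac1{36}\,\chi_f(G)\log_2\chi_f(G).$$

*Proof. Upper bound.* We have $k\ge2$. By LP duality, every stable set constraint has $a(V)\le\chi_f(G)\le k$.

For the second assumption of Lemma 3, we use the greedy covering argument (see [13]). Every set $U\subseteq V$ contains an independent set of size at least $|U|/k$. If we start with $N\ge2$ vertices and remove such a set $j\ge1$ times, fewer than $Ne^{-j/k}$ vertices remain. So any $N\ge1$ vertices can be colored with at most $k\ln N+1$ colors.

Put $L=\lceil4\ln k\rceil+3$ and $K=kL$. We have $\ln L\le L/2$, $1\le k/2$ and $2\ln k+\frac32\le L/2$. Thus a set of at most $(k-1)K\le k^2L$ vertices needs at most

$$k\ln(k^2L)+1\le k\Big(2\ln k+\frac L2+\frac12\Big)\le k(L-1)=K-k$$

colors. Lemma 3 gives $\sigma_{\rm stab}(G)\le K\le4k(1+\ln k)$.

*Lower bound.* Let $m=\lfloor p/12\rfloor$ and $G_0=KG(3m,m)$. This graph has $N_0\le2^{3m}\le2^{p/4}$ vertices and contains a triangle. The $m$-sets containing a fixed element are independent. These $3m$ independent sets, each with weight $1/m$, form a fractional coloring. Hence $\chi_f(G_0)=3$.

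Let $G$ be the join of $2^p$ copies of $G_0$, indexed by $\{0,1\}^p$. Both $\chi$ and $\chi_f$ are additive under joins. So $\chi_f(G)=3\cdot2^p$, and (K) gives

$$\chi(G)=(m+2)\,2^p\ge\frac{p+12}{12}\,2^p\ge\tfrac1{36}\,\chi_f(G)\log_2\chi_f(G).$$

We cover the edges of $G$ by two kinds of cliques.

- For each edge $uv$ of $G_0$, take all copies of $u$ and $v$. These cliques cover the edges inside the copies.
- For each $b\in[p]$ and each ordered pair $(u,v)$ of not necessarily distinct vertices of $G_0$, take $u$ from the copies whose $b$-th bit is 0 and $v$ from the other copies. Two copies differ in some bit, so these cliques cover the edges between copies.

Each of these cliques has at least $2^p$ vertices. Their number is at most $(p+1)N_0^2\le(p+1)2^{p/2}\le2^p$. Lemma 8 gives $\sigma_{\rm clique}(G)=\chi(G)$. The claim follows because $\sigma_{\rm clique}\le\sigma_{\rm stab}\le\chi$. ∎

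### 4.6 Strength-relationship

Combining Theorems 4, 9, 10 and 11 with (R2) and (R3) gives the following overview.

**Theorem 12.** *The largest LP bound, rounded up, over all labeling rules and all graphs in the given class is as follows. Here $\omega\ge2$, and the asymptotic statements are for $\omega\to\infty$ and $f\to\infty$.*

| Coloring constraints | Graphs | Largest bound |
|---|---|---|
| edges | $\omega(G)\le\omega$ | $\omega+1$ or $\omega+2$ |
| cliques of size at most 3, with or without odd cycles | $\omega(G)\le\omega$ | $\Theta(\omega^2/\log\omega)$ |
| cliques of size at most $k$, for fixed $k\ge4$ | $\omega(G)\le\omega$ | between $\Omega\big(\omega^{k-1}/(\log\omega)^{2k-4}\big)$ and $O\big(\omega^{k-1}/(\log\omega)^{k-2}\big)$ |
| all cliques | $\omega(G)\le\omega$ | between $2^{\Omega(\omega/\log\omega)}$ and $2^{O(\omega)}$ |
| all stable set constraints | $\chi_f(G)\le f$ | $\Theta(f\log f)$ |

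We have not decided whether $\sigma_2(G)\le\omega(G)+1$ holds for all graphs, nor whether the factor $\log\omega$ in the fourth row can be removed.

## References

1. M. Ajtai, J. Komlós, and E. Szemerédi. A note on Ramsey numbers. *J. Combin. Theory Ser. A* 29, 1980.
2. N. Alon. Splitting necklaces. *Adv. Math.* 63, 1987.
3. D. Bradač. Off-diagonal Ramsey numbers. arXiv:2605.28793, 2026.
4. M. Campêlo, V. Campos, and R. Corrêa. On the asymmetric representatives formulation for the vertex coloring problem. *Discrete Appl. Math.* 156, 2008.
5. P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Math.* 2, 1935.
6. D. Faber, A. Jabrayilov, and P. Mutzel. SAT encoding of partial ordering models for graph coloring problems. arXiv:2403.15961, 2024.
7. P. W. Goldberg, A. Hollender, A. Igarashi, P. Manurangsi, and W. Suksompong. Consensus halving for sets of items. *Math. Oper. Res.* 47, 2022.
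8. A. Jabrayilov and P. Mutzel. New integer linear programming models for the vertex coloring problem. *LATIN*, 2018.
9. A. Jabrayilov and P. Mutzel. Strengthened partial-ordering based ILP models for the vertex coloring problem. arXiv:2206.13678, 2022.
10. V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Math. Program.* 114, 2008.
11. J. H. Kim. The Ramsey number $R(3,t)$ has order of magnitude $t^2/\log t$. *Random Structures Algorithms* 7, 1995.
12. J. K. Lenstra, D. B. Shmoys, and É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. *Math. Program.* 46, 1990.
13. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.* 13, 1975.
14. L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *J. Combin. Theory Ser. A* 25, 1978.
15. A. Mehrotra and M. A. Trick. A column generation approach for graph coloring. *INFORMS J. Comput.* 8, 1996.
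16. I. Méndez-Díaz and P. Zabala. A branch-and-cut algorithm for graph coloring. *Discrete Appl. Math.* 154, 2006.
17. I. Méndez-Díaz and P. Zabala. A cutting plane algorithm for graph coloring. *Discrete Appl. Math.* 156, 2008.
18. A. Ramani, F. A. Aloul, I. L. Markov, and K. A. Sakallah. Breaking instance-independent symmetries in exact graph coloring. *DATE*, 2004. Journal version at arXiv:1109.2347.
19. V. Verdugo, J. Verschae, and A. Wiese. Breaking symmetries to rescue sum of squares in the case of makespan scheduling. *Math. Program.* 183, 2020.
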